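# Sharp Limits on the Dose-Response Curves of Phase-Model Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the firing rate of a phase-model neuron can depend on the gain with which a fixed stimulus waveform is applied. The waveform has no amplitude limit, and the phase response curve (PRC) is smooth and has at least one zero, with all zeros of finite order. We show that raising the gain lowers the rate by at most a constant independent of the waveform, and we find the best constant for monophasic and biphasic PRCs. For the sinusoidal PRC it is twice the natural frequency. Up to an arbitrarily small error, this is the only restriction that the sinusoidal PRC places on rate differences among finitely many equally spaced, sufficiently close gains. For SNIPER and oscillating theta neurons we determine all dose-response curves: they are the functions that start at the natural frequency and whose decreases add up to at most that frequency. Finally, up to scaling, shifting and repetition, SNIPER is the only PRC in our class for which the sum of the decreases has a bound independent of the waveform.

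## I. INTRODUCTION

An electrode delivers one waveform to many neurons, and each receives it with a gain set by its position. The dependence of firing rate on gain, which we call the dose-response curve, therefore decides which cells can be stimulated selectively. Real neurons need not respond monotonically, and a strong stimulus can fail to excite a cell that a weaker one excites [1]. It is natural to ask which such responses are possible in the phase models [2] commonly used to design stimuli.

Control theory has mostly treated the gain as known. Minimum-power inputs for spiking one neuron at a given time were derived in [3]. Dasanayake and Li [4] solved this problem with and without an amplitude bound for the sinusoidal, SNIPER and theta models, in which the gain is a constant $z_d$. They found that every spiking period is feasible once the bound is removed. Later work established controllability of finite ensembles with distinct frequencies [5], optimal entrainment of weakly forced ensembles [6], and selective spiking of integrate-and-fire neurons by a common input [7].

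Two mathematical results are closer to our question. The SNIPER model is equivalent to a Sturm–Liouville equation with an indefinite weight, whose oscillation count need not be monotone in the eigenvalue parameter [8, 9]. Mingarelli [10] bounded the number of eigenvalues responsible for this. For general circle flows, Glutsyuk and Rybnikov [11] separated the single-harmonic vector fields from all others in their study of phase locking. To our knowledge, the set of attainable dose-response curves has not been considered for any PRC.

Here we show that the freedom found in [4] has limits as soon as two gains are compared, even with unlimited power. We consider smooth PRCs with at least one zero, all of finite order, and write $\omega$ for the natural frequency.

- A weakly driven neuron can outpace a strongly driven one only by a bounded amount. The sharp bound is $2\omega$ for the sinusoidal PRC and $\omega$ for SNIPER (Theorem 1).
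- For the sinusoidal PRC, a nearly maximal drop can be repeated any number of times among sufficiently close gains (Theorem 2).
- For SNIPER, all drops together cannot exceed $\omega$, and every function that starts at $\omega$ and respects this budget occurs (Theorem 3). The inequality follows from Mingarelli's count, and the converse is the new part.
- A finite budget of this kind characterizes SNIPER, up to scaling, shifting and repetition (Theorem 4).

Section II formulates the problem and prepares the stimuli from which our designs are assembled. Section III treats two gains for a general PRC, then the sinusoidal model, the SNIPER and theta models, and all remaining PRCs.

## II. DOSE-RESPONSE CURVES OF SPIKING NEURONS

### A. Phase Model

Consider the neuron

$$\dot\theta=\omega+zZ(\theta)I(t),\tag{1}$$

where $\theta\in\mathbb R$ is the phase, $\omega>0$, $z\ge0$ is the gain, and the stimulus $I$ is locally integrable. A smooth positive baseline $f(\theta)$ reduces to a constant by a change of phase. **Throughout, $Z$ is smooth and $2\pi$-periodic, it has at least one zero, and all its zeros have finite order.**

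A *lobe* is an open interval between consecutive zeros of $Z$. We call $Z$ *monophasic* if it has one lobe per cycle, and *biphasic* if it has two lobes per cycle with opposite signs. The SNIPER PRC $1-\cos\theta$ and the sinusoidal PRC $\sin\theta$ are the basic examples.

If $Z(\theta_*)=0$, then $x=\theta-\theta_*$ obeys $\dot x=\omega+a(t)x$ with $a$ locally integrable, so $x\exp(-\int a)$ is strictly increasing. Each zero is therefore met at most once and is crossed forward. In particular,

$$\theta(t)\ge\theta(s)-2\pi\qquad(t\ge s).\tag{2}$$

A stimulus has the *dose-response curve*

$$\Omega(z)=\lim_{t\to\infty}\theta(t;z)/t$$

if this limit exists and is finite for every $z\ge0$. The limit does not depend on the initial phase, and $\Omega(0)=\omega$. All rates below are angular frequencies. The *total drop* of $\Omega$ is

$$D(\Omega)=\sup\sum_{i=1}^n\,[\Omega(a_i)-\Omega(b_i)],\tag{3}$$

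taken over all $n\ge0$ and all $0\le a_1<b_1\le a_2<\dots<b_n$.

### B. Blocks and Pulse Trains

A *block* of duration $T$ is a smooth stimulus with compact support in $(0,T)$. Its phase map $P_z:\theta(0)\mapsto\theta(T)$ is increasing and commutes with translation by $2\pi$. The rotation number $\rho(z)$ of this map is locally bounded in $z$ and satisfies [12]

$$|P_z^n(\theta)-\theta-2\pi n\rho(z)|\le2\pi\quad\text{for all }\theta\text{ and }n\ge0.\tag{4}$$

If $P_z(\theta)\ge\theta+2\pi m$ for some $\theta$ and some integer $m$, then $\rho(z)\ge m$. The same holds with both inequalities reversed. Repeating the block gives the curve $\Omega=2\pi\rho/T$, which we call a *block curve*.

**Lemma 1.** (a) For finitely many blocks and weights $\nu_i\ge0$, not all zero, the function

$$\frac{2\pi\sum_i\nu_i\rho_i(z)}{\sum_i\nu_iT_i}\tag{5}$$

is a locally uniform limit of block curves.

(b) Every finite pointwise limit of a sequence of block curves is the dose-response curve of a smooth stimulus.

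*Proof.* (a) Play the $i$th block $\lfloor L\nu_i\rfloor$ times, for each $i$ in turn. By (4), the phase advance is $2\pi\sum_i\lfloor L\nu_i\rfloor\rho_i(z)$ up to an error bounded independently of $L$, $z$ and the initial phase. Divide by the duration and let $L\to\infty$.

(b) Let $\Omega_k\to\Omega$. Replacing the $k$th block by several copies of itself, assume $T_k\ge k$. Its phase advance divided by $T_k$ is then within $2\pi/k$ of $\Omega_k(z)$. For $k=1,2,\dots$, play this block $n_k$ times, where $n_kT_k\ge kT_{k+1}$. By averaging, the ending times $t_m$ of the individual blocks satisfy $\theta(t_m;z)/t_m\to\Omega(z)$. Since $t_{m+1}/t_m\to1$, inequality (2) extends the limit to all times. ∎

A *kick* of area $s$ is the instantaneous map given by the flow of $Z\partial_\theta$ for time $zs$. A *pulse train* is a finite sequence of kicks and intervals of constant current. To *wait* means to apply zero current.

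Every pulse train can be smoothed into a block. Replace each kick by an inserted smooth pulse of the same area and of width $\varepsilon$, and approximate the constant pieces in $L^1$. In the time variable $t/\varepsilon$, the drift during a pulse is $\varepsilon\omega$. Hence the duration and the phase maps converge to those of the train, uniformly in $\theta$ and in bounded $z$.

In the next two lemmas, $Z$ is monophasic or biphasic, $(\alpha,\beta)$ is a lobe of length $\ell$, and $\Gamma\subset(0,\infty)$ is a compact set of gains.

**Lemma 2.** Suppose that for each $z\in\Gamma$ a given pulse train carries $\alpha$ into $(\beta-2\pi,\beta)+2\pi n(z)$, where $n(z)$ is an integer. Appending one suitable kick and smoothing finely enough gives a block, of arbitrarily close duration, with $\rho=n$ on $\Gamma$.

*Proof.* Let $J$ be a small closed interval centered at $\alpha$. Its images under the train, shifted by $-2\pi n(z)$, lie in one compact subset of $(\beta-2\pi,\beta)$. For both kinds of PRC, kicks of one sign attract all of $(\beta-2\pi,\beta)$ to $\alpha$. A strong kick therefore takes this compact set into the interior of $J$, for all $z\in\Gamma$. The inclusion survives smoothing, so $P_z-2\pi n(z)$ has a fixed point in $J$. ∎

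**Lemma 3.** Let $0<a<b$. There are blocks with $|\rho|\le2$ on $\Gamma$ of the following two kinds, the stated values holding for $z\in\Gamma$:

- a *rising block*, of arbitrarily short duration, with $\rho=0$ for $z\le a$ and $\rho=1$ for $z\ge b$;
- a *falling block*, of duration arbitrarily close to $\ell/\omega$, with $\rho=1$ for $z\le a$ and $\rho=0$ for $z\ge b$.

*Proof.* Start at $\alpha$ and wait briefly. For the rising block, kick strongly toward $\beta$, which makes the phase strictly increasing in $z$. For the falling block, kick weakly toward $\alpha$, which makes it strictly decreasing. Then wait until the neuron of gain $(a+b)/2$ reaches $\beta$, and apply Lemma 2 on $\Gamma\setminus(a,b)$. For every $z\in\Gamma$ the phase ends in $(\beta-2\pi,\beta+2\pi)$. The last kick and a fine smoothing preserve this, so $|\rho|\le2$. ∎

## III. ATTAINABLE FIRING RATES FOR SPECIFIED GAINS

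### A. General Phase Model with Two Gains

Take gains $0<z_1<z_2$, with phases $\theta_1,\theta_2$, and put $\lambda=z_1/z_2$. We call these the weak and the strong neuron. We show that the weak neuron needs a definite time to overtake the strong one.

#### 1. Minimum Overtaking Time

On a lobe of length $\ell$ where $Z$ has sign $\sigma$, the coordinate $y=\int d\theta/|Z|$ ranges over $\mathbb R$. Equation (1) becomes

$$\dot y=g(y)+\sigma zI,\qquad g=\frac{\omega}{|Z|},\qquad\int_{\mathbb R}\frac{dy}{g(y)}=\frac{\ell}{\omega}.\tag{6}$$

When both neurons are in the lobe, we pass to a variable on which the input does not act, as is customary for unbounded controls [13]. The variable $u=(y_1-\lambda y_2)/(1-\lambda)$ satisfies

$$\dot u=F(u,y_2),\qquad F(u,y)=\frac{g(\lambda y+(1-\lambda)u)-\lambda g(y)}{1-\lambda}.\tag{7}$$

Define

$$h_\lambda(u)=\sup_yF(u,y),\qquad\tau(\lambda)=\min_{\text{lobes}}\int_{\mathbb R}\frac{du}{h_\lambda(u)}.\tag{8}$$

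Taking $y=u$ shows that $h_\lambda\ge g>0$.

Differentiation gives

$$g''(y)=-\omega|Z|\,\frac{d^2}{d\theta^2}\log|Z|.\tag{9}$$

Near a zero $\theta_*$ of order $k$, the last derivative is $-k(\theta-\theta_*)^{-2}+O(1)$. Thus $g$ is convex on two half-lines $|y|\ge y_0$. Now

$$\partial_yF=\frac{\lambda}{1-\lambda}\,[g'(\lambda y+(1-\lambda)u)-g'(y)].$$

For bounded $u$, this is nonpositive for large positive $y$ and nonnegative for large negative $y$. The supremum in (8) can therefore be taken over a compact interval, and $h_\lambda$ is finite and continuous.

For a bound independent of $\lambda$, let

$$H(u)=\sup_x\,[g(x)+(u-x)g'(x)].$$

The bracket has derivative $(u-x)g''(x)$, so its supremum is attained on $|x|\le\max(|u|,y_0)$. Hence $H$ is locally bounded. With $x_\mu=u+\mu(y-u)$,

$$\frac{d}{d\mu}\frac{g(x_\mu)}{\mu}=-\frac{g(x_\mu)+(u-x_\mu)g'(x_\mu)}{\mu^2}\ge-\frac{H(u)}{\mu^2}.$$

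Integrating over $\lambda\le\mu\le1$ gives $F(u,y)\le H(u)$. Consequently $\inf_\lambda\tau(\lambda)>0$.

If $\log|Z|$ is concave on the lobe, then $g$ is convex by (9), so $F(u,y)\le g(u)$. In this case $h_\lambda=g$, and the integral in (8) equals $\ell/\omega$.

We now count overtakings during $[0,t]$. For all but countably many values of $\theta_2(0)$, the two neurons are never at zeros of $Z$ at the same moment. It suffices to treat this case, because the estimate below is continuous in $\theta_2(0)$.

Number the lobes on $\mathbb R$ consecutively, assigning each zero to the lobe on its right. For an integer $n$, let $m_n$ be the lobe number of $\theta_1$ minus that of $\theta_2+2\pi n$. It jumps by $+1$ when the weak neuron crosses a zero and by $-1$ when the strong one does.

Suppose $m_n(0)<0<m_n(t)$. Then $m_n$ has two consecutive jumps $-1\to0$ and $0\to1$. Between them the weak neuron traverses an entire lobe, while $\theta_2+2\pi n$ stays in a compact part of that lobe. Thus $u$ runs from $-\infty$ to $+\infty$. Since $\dot u\le h_\lambda(u)$, this takes at least $\tau(\lambda)$.

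A lobe contains at most one translate of $\theta_2$, so different $n$ give disjoint open time intervals. Put $d=\theta_1-\theta_2$. The condition $m_n(0)<0<m_n(t)$ holds whenever $d(0)+2\pi\le2\pi n\le d(t)-2\pi$. There are at least $[d(t)-d(0)]/2\pi-3$ such integers. Therefore

$$d(t)-d(0)\le\frac{2\pi t}{\tau(\lambda)}+6\pi.\tag{10}$$

#### 2. Stimuli That Approach the Bound

Let $Z$ be monophasic or biphasic, and let $(\alpha,\beta)$ be a minimizing lobe in (8). Fix a large $L$ and a small $\varepsilon>0$. Start both neurons at $\alpha$ and wait until $y_1=y_2=u=-L$.

By continuity, $[-L,L]$ splits into finitely many intervals, on each of which one fixed $y$ satisfies $F(u,y)\ge(1-\varepsilon)h_\lambda(u)$. When $u$ enters such an interval, use a kick to set $y_2=y$. This does not change $u$. Then hold $y_2$ fixed with the constant current $-\sigma g(y)/z_2$. In this way $u$ reaches $L$ within time $\tau(\lambda)/(1-\varepsilon)$.

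Next kick to $y_2=L-1$, so that $y_1=L-\lambda>y_2$, and wait until $\beta$ lies strictly between the two phases. By (6), the first and last waiting times tend to zero as $L\to\infty$. Lemma 2 gives a block with $\rho(z_1)=1$ and $\rho(z_2)=0$, whose duration exceeds $\tau(\lambda)$ by as little as we wish. We have proved the following.

**Theorem 1.** Let $0<z_1<z_2$, and define $\tau$ by (8). Then $\inf_{0<\lambda<1}\tau(\lambda)>0$, estimate (10) holds for every stimulus, and every dose-response curve satisfies

$$\Omega(z_1)-\Omega(z_2)\le\frac{2\pi}{\tau(z_1/z_2)}.\tag{11}$$

If $Z$ is monophasic or biphasic, smooth periodic stimuli with $\Omega(z_2)=0$ approach equality. If $\log|Z|$ is concave on every lobe, the right side equals $2\pi\omega/\ell_{\min}$, where $\ell_{\min}$ is the shortest lobe length.

For example, $Z=A_0+A_1\cos(\theta-\theta_0)$ with $|A_0|\le|A_1|$ has

$$(\log|Z|)''=-\frac{A_1^2+A_0A_1\cos(\theta-\theta_0)}{Z^2}\le0.$$

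The sharp bound is thus $2\omega$ for the sinusoidal PRC and $\omega$ for SNIPER, whatever the ratio of the gains.

### B. Sinusoidal PRC Phase Model

We allow an offset and consider

$$Z=A_0+A_1\cos(\theta-\theta_0),\qquad|A_0|<|A_1|.\tag{12}$$

Let $(\alpha,\beta)$ be a shortest lobe, with length $\ell$, and put $\Delta=2\pi\omega/\ell$. Introduce the projective coordinate

$$v=\frac{\sin[(\theta-\alpha)/2]}{\sin[(\beta-\theta)/2]},$$

in which the lobe is $0<v<\infty$. After $I$ is multiplied by a nonzero constant, the model reads

$$\dot v=\kappa\,[1+2v\cos(\ell/2)+v^2]+zIv,\qquad\kappa=\frac{\omega}{2\sin(\ell/2)}.$$

A kick of area $s$ is now $v\mapsto e^{zs}v$. We study $N$ neurons with gains $z_j=1+j\delta$, where $N$ is fixed and $\delta\to0^+$. Rescaling the stimulus moves this cluster to any other positive gain.

#### 1. Selecting an Arbitrary Subset of Neurons

Given $S\subset\{1,\dots,N\}$, we construct a block of duration close to $\ell/\omega$ in which the neurons in $S$ spike once more than the others.

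Kick by $-s$, wait for time $ce^{-|s|}/\kappa$ with $c>0$, and kick by $s$. The result is the time-one flow of

$$ce^{-|s|}\,[e^{zs}+2v\cos(\ell/2)+e^{-zs}v^2]\,\partial_v.$$

Put $x_j=e^j$, and choose in turn $s=2/\delta$, $s=\delta^{-1/2}$ and $s=-\delta^{-1/2}$. As $\delta\to0$, the durations tend to zero and the maps of neuron $j$ tend to

$$X_c(v)=v+cx_j^2,\qquad Y_c(v)=v+c,\qquad W_c(v)=\frac{v}{1-cv}.\tag{13}$$

The fields $\partial_v$, $v\partial_v$ and $v^2\partial_v$ are smooth on the circle, so the convergence is uniform for the maps of the real phase $\theta$.

The map $Y_{1/c}W_c$ has a matrix of determinant one and trace one, so its cube is the identity on the circle. Hence

$$W_c^{-1}=Y_{1/c}W_cY_{1/c}W_cY_{1/c}:\quad v\mapsto\frac1{c+1/v}$$

is also available in vanishing time. On real phases, this composition maps the lobe into a $2\pi$-multiple translate of itself, and the translate is the same for all $j$. The flow $X_c$ maps $[\alpha,\beta)$ into the lobe.

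Let $p(x)=\prod_i(x+\xi_i)$, where the $\xi_i$ are $e^{N+1}$ and the numbers $e^{j\pm1/3}$ for $j\in S$. Its degree $n=2|S|+1$ is odd. Moreover, $p(-x_j)$ is negative for $j\in S$ and positive for the other $j$. Write $p_o$ and $p_e$ for the odd and even parts of $p$.

We use the continued fraction form of Routh's criterion [14]: if a real polynomial of odd degree $n$ has all its zeros in the open left half-plane, then

$$\frac{p_o}{p_e}=c_1x+\cfrac1{c_2x+\cfrac1{\ddots+\cfrac1{c_nx}}}\qquad\text{with all }c_i>0.$$

Multiplying by $x$ shows that, for neuron $j$,

$$v_j:=X_{c_1}W_{c_2}^{-1}X_{c_3}\cdots W_{c_{n-1}}^{-1}X_{c_n}(0)=x_j\,\frac{p_o(x_j)}{p_e(x_j)}.\tag{14}$$

The right side has the form of Newman's rational approximation to $|x|$ [15]. Since $p_e(x)-p_o(x)=p(-x)$, we have $v_j>x_j$ for $j\in S$ and $0<v_j<x_j$ otherwise.

For small $\delta$, the pulse train corresponding to (14) takes all neurons from $\alpha$ into one lobe $(\alpha,\beta)+2\pi m$, with the same strict inequalities. A further kick of area $-1/\delta$ multiplies the coordinate of neuron $j$ by $e^{-1/\delta}/x_j$. The point $v=e^{-1/\delta}$ now separates the neurons in $S$, which are ahead of it, from the others.

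Wait until this point has drifted to the end of the lobe. The time required tends to $\ell/\omega$. Lemma 2 then yields a block with

$$\rho(z_j)=m+\mathbf 1_S(j),\qquad T\to\ell/\omega\quad(\delta\to0).\tag{15}$$

#### 2. Attainable Rate Differences

Suppose that target rates $r_1,\dots,r_N$ satisfy $r_i-r_j\le\Delta$ for $i<j$. The sequence $\mu_j=\min_{i\ge j}r_i$ is nondecreasing, and $r-\mu$ lies in the cube $[0,\Delta]^N$. Thus

$$r-\mu=\Delta\sum_Sw_S\mathbf 1_S,\qquad w_S\ge0,\qquad\sum_Sw_S=1.$$

In (5), give the block (15) for $S$ the weight $w_S\omega/\ell$. Give a rising block between $z_i$ and $z_{i+1}$ the weight $(\mu_{i+1}-\mu_i)/2\pi$. At $z_j$ the numerator is $r_j$ plus a term independent of $j$. The denominator tends to one as $\delta$ and the durations of the rising blocks tend to zero.

Lemma 1(a) now proves that (i) implies (ii) below. Theorem 1 gives the converse.

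**Theorem 2.** For the PRC (12) and real numbers $r_1,\dots,r_N$, the following are equivalent.

(i) $r_i-r_j\le\Delta$ whenever $i<j$. For $Z=\sin\theta$, $\Delta=2\omega$.

(ii) For every $\varepsilon>0$ and all sufficiently small $\delta>0$, there are a smooth periodic stimulus and a constant $C$ such that

$$|\Omega(1+j\delta)-r_j-C|<\varepsilon,\qquad j=1,\dots,N.$$

In particular, the targets $(\Delta,0,\Delta,0,\dots)$ show that the total drop can be arbitrarily large.

### C. SNIPER PRC and Theta Neuron Phase Models

Now let $Z=1-\cos\theta$. With $y=-\cot(\theta/2)$, the model is

$$\dot y=\tfrac\omega2(1+y^2)+zI.$$

The same substitution turns the theta neuron

$$\dot\theta=1+\cos\theta+(1-\cos\theta)(I_b+zI),\qquad I_b>0,\tag{16}$$

into $\dot y=y^2+I_b+zI$. Dividing $y$ and $I$ by $\sqrt{I_b}$ gives the SNIPER model with $\omega=2\sqrt{I_b}$ and the same spike times. It therefore suffices to study SNIPER.

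#### 1. Bound on the Total Drop

Fix $T>0$ and $\theta(0)=0$. We may assume that $E=\{t\in[0,T]:I(t)\ne0\}$ has positive measure, since otherwise the phase does not depend on $z$. Let $x$ solve

$$\ddot x+\Big(\frac{\omega^2}4+\frac\omega2zI\Big)x=0,\qquad x(0)=0,\quad\dot x(0)=1.\tag{17}$$

Then $x=R\sin(\theta/2)$ and $2\dot x/\omega=R\cos(\theta/2)$ with $R>0$. The identity $\frac{d}{dt}(\dot x\,\partial_zx-x\,\partial_z\dot x)=\frac\omega2Ix^2$ gives

$$\partial_z\theta(T;z)=\frac2{R(T)^2}\int_0^TIx^2\,dt.\tag{18}$$

Call a gain $z>0$ *descending* if $\theta(T;z)\in2\pi\mathbb Z$ and $\partial_z\theta(T;z)\le0$. There are at most $\omega T/2\pi$ descending gains. This is Mingarelli's count of real "ghost states" ([10]; see also [8, Theorem 5.5]), and we include a proof.

Take distinct descending gains $z_1,\dots,z_k$, with solutions $x_i\in H_0^1(0,T)$. On this space consider the symmetric form

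$$Q(x,\tilde x)=\int_0^T\Big(\dot x\dot{\tilde x}-\frac{\omega^2}4x\tilde x\Big)dt.$$

By (17), $Q(x_i,x_j)=\frac\omega2z_i\int Ix_ix_j$. Symmetry forces this to vanish for $i\ne j$, and (18) makes it nonpositive for $i=j$. Hence $Q\le0$ on the span of the $x_i$.

These functions are linearly independent. Indeed, if $\sum c_ix_i=0$ almost everywhere on $E$, then its first two derivatives also vanish almost everywhere on $E$. Equation (17) gives $\sum c_iz_ix_i=0$ there. Iterating and inverting a Vandermonde matrix gives $c_ix_i=0$ almost everywhere on $E$. Each $x_i$ has finitely many zeros, so $c_i=0$.

In the basis $\sin(j\pi t/T)$, $j\ge1$, the form $Q$ is diagonal and has $\lfloor\omega T/2\pi\rfloor$ nonpositive entries. Thus $k\le\omega T/2\pi$, as claimed.

Now take intervals $(a_i,b_i)$ as in (3). Each multiple of $2\pi$ below $\theta(T;a_i)$ and above $\theta(T;b_i)$ is first reached at a descending gain in $(a_i,b_i)$. Therefore

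$$\sum_{i=1}^n[\theta(T;a_i)-\theta(T;b_i)]\le\omega T+2\pi n.$$

Dividing by $T$ and letting $T\to\infty$ proves $D(\Omega)\le\omega$.

#### 2. Stimulus for a Prescribed Curve

Conversely, let $\Omega:[0,\infty)\to\mathbb R$ be any function with $\Omega(0)=\omega$ and $D(\Omega)\le\omega$. Let $V(z)$ be its total drop on $[0,z]$, and define $U$ by

$$\Omega=\omega+U-V.$$

Both $U$ and $V$ are nondecreasing and vanish at zero, and $V\le\omega$. Choose nested finite sets $G_k\subset(0,\infty)$ whose union is dense and contains every positive discontinuity point of $U$ and $V$.

Write $G_k=\{z_1<\dots<z_n\}$ and $z_0=0$. For each $i$, take rising and falling blocks from Lemma 3 with $\Gamma=[z_1,z_n]$ and $(a,b)=(z_{i-1},z_i)$, using $a=z_1/2$ when $i=1$. Give them the respective weights

$$\frac{U(z_i)-U(z_{i-1})}{2\pi},\qquad\frac{V(z_i)-V(z_{i-1})}{2\pi}.$$

Add a block of zero current and unit duration, with weight $1-V(z_n)/\omega\ge0$.

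The falling blocks last nearly $2\pi/\omega$ and the rising blocks take almost no time. The denominator of (5) is therefore as close to one as we wish. At $z_j$, the numerator equals

$$U(z_j)+[V(z_n)-V(z_j)]+[\omega-V(z_n)]=\Omega(z_j).$$

For $z_{i-1}<z<z_i$ with $i\ge2$, only the two blocks of index $i$ can have rotation numbers different from those at $z_i$. Since $|\rho|\le2$, the numerator differs from $\Omega(z_i)$ by at most

$$3\,[(U+V)(z_i)-(U+V)(z_{i-1})].\tag{19}$$

This bound does not depend on the durations. By Lemma 1(a), we can thus find a block curve $\Omega_k$ within $1/k$ of such a numerator throughout $[z_1,z_n]$.

Then $\Omega_k\to\Omega$ on the union of the $G_k$. Every other $z>0$ is a continuity point of $U$ and $V$, where (19) tends to zero and $\Omega(z_i)\to\Omega(z)$. Also $\Omega_k(0)=\omega$. Lemma 1(b) completes the proof of the following characterization.

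**Theorem 3.** For the SNIPER model, and for the theta neuron (16) with $\omega=2\sqrt{I_b}$, a function $\Omega:[0,\infty)\to\mathbb R$ is a dose-response curve if and only if

$$\Omega(0)=\omega\quad\text{and}\quad D(\Omega)\le\omega.$$

Every such function is realized exactly, at all gains, by one smooth stimulus, which need not be bounded or periodic.

As an example, order $2n$ neurons by gain and ask each odd-numbered one to fire faster than its successor by a common margin. For SNIPER neurons the largest margin is $\omega/n$. For sinusoidal neurons with equally spaced, sufficiently close gains, the margin can approach $2\omega$ however large $n$ is.

### D. Other Phase Models

We finally determine which PRCs admit a bound on the total drop. If $Z$ has least period $2\pi/k$, the substitution $\phi=k\theta$ multiplies both $\omega$ and $\Omega$ by $k$. We may therefore assume that the least period is $2\pi$.

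*Case I: $Z=A_0+A_1\cos(\theta-\theta_0)$.* Since $Z$ has a zero, $|A_0|\le|A_1|$. Equality gives a shifted multiple of the SNIPER PRC, covered by Theorem 3. Under strict inequality, the total drop is unbounded by Theorem 2.

*Case II: all other $Z$.* We use a theorem of Glutsyuk and Rybnikov [11, Corollary 2.7]. If a smooth $Z$ has least period $2\pi$ and is not of the form in Case I, then rotations and the flow of $Z\partial_\theta$ generate a dense subgroup of the smooth orientation-preserving circle diffeomorphisms.

This theorem supplies maps with many fixed points, but gives no control of the time needed to produce them. We remove that cost by a conjugation, in which the expensive map is applied only once and each of its fixed points is used many times.

A *word* $w$ is a composition of $|w|$ letters, each a kick or a translation $\theta\mapsto\theta+\gamma$ with $\gamma\in\mathbb R$. It defines a map $w_z$ for each gain, and the inverse word inverts all these maps at once. A translation can be performed by waiting at most $2\pi/\omega$, up to a multiple of $2\pi$ that does not depend on $z$. Such multiples do not affect differences of rotation numbers.

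*Step 1: turning a small lead into a full spike.* Shift the phase so that $Z(0)=0$, and choose $0<\eta<\pi$ with $Z\ne0$ on $(0,\eta]$.

Let $d_*\le2\pi$ be the supremum of $w_1(\eta)-w_1(0)$ over all words. Suppose $d_*<2\pi$. Then $Z(\theta+d_*)\ne Z(\theta)$ for some $\theta$, so a small kick lengthens $[\theta,\theta+d_*]$. It also takes a slightly shorter interval starting at $\theta$ to one longer than $d_*$. Since translations are letters, this contradicts the definition of $d_*$.

Hence $d_*=2\pi$. After a final translation, we obtain a word $e$ with

$$e_z(0)<\eta,\qquad e_z(\eta)>2\pi$$

at $z=1$, and by continuity on an interval $\Gamma=[1,b_0]$ with $b_0>1$. Put $C=|e|+5$, a constant depending only on $Z$ and these choices.

Suppose that a word $w$ has $w_z(0)>0$ on a finite set $S_+\subset\Gamma$ and $w_z(0)<0$ on a finite set $S_-\subset\Gamma$. Choose a kick $K$ that brings $\eta$ so close to $0$ that $K_z(\eta)<w_z(0)$ on $S_+$ and $w_z(K_z(\eta))<0$ on $S_-$. Since $K_z(0)=0$, the word $\hat w=eK^{-1}wK$ satisfies

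$$\hat w_z(0)>2\pi\ \text{ on }S_+,\qquad\hat w_z(\eta)<\eta\ \text{ on }S_-.\tag{20}$$

Its rotation number is at least one on $S_+$ and at most zero on $S_-$. It has $|w|+|e|+2$ letters.

*Step 2: many alternating leads.* Fix an integer $k\ge1$ and put $\vartheta_i=(i+\frac12)\pi/k$. By the density theorem, some word $q$ has $q_1$ uniformly close to $\theta-\frac1{2k}\sin k\theta$. By continuity and periodicity there is $b\in(1,b_0]$ such that, for all $z\in[1,b]$,

$$q_z(\vartheta_i)>\vartheta_i\ \text{ for odd }i,\qquad q_z(\vartheta_i)<\vartheta_i\ \text{ for even }i.\tag{21}$$

A translation into a lobe, a backward kick and a second translation give a three-letter word $w$ with $w_1(0)>0>w_b(0)$. Let $\varphi=\hat w$. It has $C$ letters, however close $b$ is to $1$. For $m\ge2$, (20) gives

$$\varphi_1^m(0)>2\pi m,\qquad\varphi_b^m(0)<\eta<2\pi.$$

As $z$ increases from $1$ to $b$, the continuous function $\varphi_z^m(0)$ therefore reaches the points $\vartheta_{2km-1},\dots,\vartheta_{2k}$ for the first time in this order. At these $2k(m-1)$ gains, (21) shows that the word

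$$\psi=\varphi^{-m}q\,\varphi^m$$

has $\psi_z(0)$ of alternating signs, beginning with a positive one.

*Step 3: the total drop.* Apply Step 1 to $\psi$, perform $\hat\psi$ as a pulse train, and smooth it finely enough to preserve the strict inequalities (20). The resulting block lasts at most $(2\pi/\omega)(2Cm+|q|+C)$. Its rotation number falls by at least one across each of $k(m-1)$ disjoint gain intervals. Its curve therefore has

$$D(\Omega)\ge\frac{\omega k(m-1)}{2Cm+|q|+C}\longrightarrow\frac{\omega k}{2C}\qquad(m\to\infty).$$

Since $C$ does not depend on $k$, the total drop is unbounded. Together, the two cases prove our last result.

**Theorem 4.** Let $Z$ be a smooth PRC with at least one zero, all of finite order. The total drop is bounded over all dose-response curves if and only if

$$Z(\theta)=c\,[1-\cos k(\theta-\theta_0)]$$

for some $c\ne0$, some $\theta_0$ and some positive integer $k$. In that case its maximum is $\omega$. Otherwise it is unbounded even among smooth periodic stimuli.

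The outcome is summarized below, with $\lambda=z_1/z_2$.

| PRC | Supremum of $\Omega(z_1)-\Omega(z_2)$ | Supremum of $D(\Omega)$ |
|---|---|---|
| SNIPER, or theta neuron with $I_b>0$ | $\omega$ | $\omega$ |
| Sinusoidal | $2\omega$ | $\infty$ |
| Any other monophasic or biphasic shape | $2\pi/\tau(\lambda)$ | $\infty$ |

## IV. CONCLUSION AND FUTURE WORK

We have examined how the firing rate of a phase-model neuron can vary when one waveform is applied at different gains. If the PRC has zeros, all of finite order, a weakly driven neuron needs a definite time to overtake a strongly driven one. This caps each decrease of the rate, whatever the power of the stimulus. For SNIPER and oscillating theta neurons the decreases share one budget, which together with $\Omega(0)=\omega$ describes all their dose-response curves. No other PRC shape in the class has such a budget. Since the bounds hold for every waveform, a measured curve that violates one of them rules out the corresponding model without knowledge of the stimulus shape.

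The upper bounds remain valid under an amplitude limit such as the one in [4]. Our constructions, however, use strong pulses. They establish sharpness within the phase model, which may not describe a physical neuron accurately at such amplitudes. The sharp constants under a limit on amplitude or power remain to be found. We have also not described all curves of the sinusoidal model, since Theorem 2 concerns close gains and leaves a common shift of the rates free.
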